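# A logarithmic lower bound on the total degree in stochastic Galerkin methods for Dirichlet boundary control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic Galerkin finite element method with total degree $Q$ and mesh size $h$ for an elliptic Dirichlet boundary control problem on a square. We construct a diffusion coefficient that is affine in three uniform random variables, uniformly close to one, and smooth in the open square but not up to its boundary. The control problem is well posed. Nevertheless, for all odd $Q\le c|\ln h|$ the discrete solutions converge to a wrong limit as $h\to0$, and the same happens for even degrees in this range that tend to infinity. On an explicit set of mesh sizes accumulating at zero, the condition $Q\ge|\ln h|$ restores convergence, while tensor product spaces need no condition linking $Q$ and $h$.

## 1 Introduction

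A computation with random input data has two discretization parameters, a mesh size in space and a polynomial degree in the random variables. For a coercive elliptic equation they can be chosen independently, since the stochastic Galerkin method is quasi-optimal in the energy norm [2]. Dirichlet boundary control lies outside this framework, because the control belongs only to $L^2(\partial\mathcal D)$. We refer to [1, 6, 9, 13] for the deterministic error analysis. Here we consider the problem

$$\min_{u\in U^{\rm ad}}\ \frac12\,\mathbb E\int_{\mathcal D}y^2\,dx+\frac\alpha2\int_{\partial\mathcal D}u^2\,ds \tag{1.1}$$

subject to

$$-\nabla\cdot(a(x,\xi)\nabla y)=0\ \text{ in }\mathcal D,\qquad y=u+b\ \text{ on }\partial\mathcal D, \tag{1.2}$$

where $U^{\rm ad}=\{u\in L^2(\partial\mathcal D):u_a\le u\le u_b\}$. Thus a deterministic control has to counteract a boundary disturbance $b$.

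For a class of problems containing this one, Winkler and Yücel [18, Theorem 4.5] bound the $L^2$-errors of control and state by

$$C\Big(h^{1/2}+h^{-1/2}\sum_n(\gamma_nr_n/2)^{q_n+1}\Big).$$

Here $\gamma_n$ and $q_n$ are the parametric mesh sizes and degrees, and $r_n$ is the relative size of the $n$-th mode of $a$. Because of the factor $h^{-1/2}$, this bound guarantees convergence under degree refinement only if the degrees grow like $|\ln h|$. It is stated for tensor product polynomials, whereas the computations in [18] use polynomials of total degree $Q$.

We show that, for total degree spaces, such a coupling can be necessary. For every small $\kappa>0$, Theorem 5.2 provides a coefficient with $|a-1|\le\kappa$ whose solution operators $L^2(\partial\mathcal D)\to L^2(\mathcal D)$ are all within distance $\kappa$ of that of the Laplacian. The exact control $u$ and state $y$ are nonzero, but their approximations satisfy

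$$\|u_h\|_{L^2(\partial\mathcal D)}+\|y_h\|_{L^2(\Gamma;L^2(\mathcal D))}\le Ch^{c_1}\qquad\text{for all small }h\text{ and all odd }Q\le c_1|\ln h|.$$

For even $Q\ge2$ a term $CQ^{-1/2}$ is added. On a set $\mathcal H$ of mesh sizes accumulating at zero, we also prove the error bounds

$$C\big(h^{1/2-\kappa}+h^{-1/2}\kappa^{Q+1}\big)\ \text{ for total degree},\qquad C\big(h^{1/2-\kappa}+e^{-c_2Q}\big)\ \text{ for tensor products}.$$

The threshold $Q\asymp|\ln h|$ is therefore exact on $\mathcal H$, and the factor in front of the exponential term cannot be reduced below a power of $1/h$. The failure occurs with and without control constraints.

The coefficient is bounded, uniformly positive and $C^1$ in the open domain. It is not Lipschitz up to the boundary, so the $H^2$-regularity used in [18] is unavailable and the theorem there is not contradicted. For coefficients that are smooth on $\overline{\mathcal D}$, we obtain a lower bound on the degree that is logarithmic in the smaller of $1/h$ and the Lipschitz constant (Corollary 5.3).

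Our construction rests on an idea of Modica and Mortola [12], who stacked thin oscillating layers along the boundary to turn the Poisson kernel into a Riesz product; see also [3, 14]. In their example the exact problem degenerates. Here it stays well posed, and only its Galerkin projection degenerates. The cause is that the stochastic Galerkin matrices commute for tensor product spaces [2], but not for total degree spaces [8]. Galerkin projection is known to destroy stability of ordinary differential equations [15] and hyperbolicity of conservation laws [16], and commutativity is used in [10] to restore the latter. We know of no earlier lower bound on the degree in terms of $h$ for an elliptic control problem.

Section 2 fixes the setting, and Section 3 introduces the discretization. The boundary layers are built in Section 4. Section 5 contains the error estimates and the main result, and Section 6 lists what remains open.

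## 2 Stochastic Dirichlet boundary control problem

Let $\mathcal D=(0,2\pi)^2$ with points $x=(s,t)$. Subsets of $(0,2\pi)$ are identified with subsets of the side $t=0$, and $\Sigma=[\pi/2,3\pi/2]$. We write $\|\cdot\|$ for the norm of $L^2(\mathcal D)$ or $L^2(\Gamma;L^2(\mathcal D))$, and $\|\cdot\|_\partial$ for that of $L^2(\partial\mathcal D)$.

**Assumption 2.1.** The vector $\xi$ is uniformly distributed on $\Gamma=[-\sqrt3,\sqrt3]^3$. The coefficient is $a=1+\sum_{i=1}^3\xi_ia_i(x)$, with modes $a_i\in C^\infty(\mathcal D)$ and $|a-1|\le1/4$.

**Assumption 2.2.** We have $\alpha>0$ and $-\infty\le u_a<0<u_b\le\infty$. The function $b\ne0$ is smooth and supported in $\Sigma$, with $|b|\le1$.

For $w\in H^{1/2}(\partial\mathcal D)$, let $S_a(\xi)w$ be the weak solution of $\nabla\cdot(a\nabla y)=0$ with boundary values $w$. We call $a$ *admissible* if $S_a(\xi)$ extends to an operator $L^2(\partial\mathcal D)\to L^2(\mathcal D)$ that is bounded uniformly in $\xi$. Coefficients that are smooth on $\overline{\mathcal D}$ are admissible, and the extension is then the usual very weak solution. The state in (1.2) is $y=S_a(u+b)$.

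**Lemma 2.3.** *For admissible $a$, problem (1.1)–(1.2) has a unique solution $(y,u)$, and both $y$ and $u$ are nonzero.*

*Proof.* The reduced objective is continuous and strongly convex. At $u=0$ its derivative in the feasible direction $-b$ is $-\|S_ab\|^2<0$, so $u\neq0$. If $y=0$, the optimality condition tested with the zero control gives $u=0$. ∎

## 3 Reduction to finite dimension

### 3.1 Stochastic Galerkin method

Let $Y_h$ be the continuous piecewise linear functions on a quasi-uniform family of triangulations. Put $V_h=Y_h\cap H^1_0(\mathcal D)$ and $U_h=Y_h|_{\partial\mathcal D}$, and let $\Pi_h$ be the $L^2$-projection onto $U_h$. The stochastic space $\mathcal S$ is either $\mathcal S^Q$, the polynomials of total degree at most $Q$, or $\widehat{\mathcal S}^Q$, the polynomials of degree at most $Q$ in each variable.

For $w_h\in U_h$, let $S_h^{\mathcal S}w_h\in Y_h\otimes\mathcal S$ have boundary values $w_h$ and satisfy

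$$\mathbb E\int_{\mathcal D}a\,\nabla S_h^{\mathcal S}w_h\cdot\nabla v_h\,dx=0\qquad\forall v_h\in V_h\otimes\mathcal S.$$

As in [18], the discrete solution $(y_h,u_h)$ minimizes (1.1) over $u_h\in U_h^{\rm ad}=U_h\cap U^{\rm ad}$, with $y_h=S_h^{\mathcal S}(u_h+\Pi_hb)$. Its error is

$$\operatorname{err}(h,\mathcal S)=\|u-u_h\|_\partial+\|y-y_h\|.$$

### 3.2 Stochastic Galerkin matrices

We regard $\mathcal S^Q\subset L^2(\Gamma)$ as a Euclidean space and write $\mathbf 1$ for the constant polynomial. Let $P_i$ be multiplication by $\xi_i$ followed by orthogonal projection onto $\mathcal S^Q$. Before the spatial discretization, the Galerkin state solves the symmetric system

$$\nabla\cdot(A\nabla Y)=0,\qquad A=I+\sum_ia_iP_i,\qquad |A-I|\le\sup|a-1|.$$

We denote its solution operator for $\mathcal S^Q$-valued boundary data by $S^Q_a$.

Suppose that the modes have compact support in $\mathcal D$. If $p\in H^1_0$ solves $-\nabla\cdot(A\nabla p)=z$ and $F$ is its inward normal derivative, then

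$$(z,S_a^Q\mathbf w)_{L^2(\mathcal D)}=\int_{\partial\mathcal D}\mathbf w\cdot F\,ds. \tag{3.1}$$

Moreover, a solution of $-\nabla\cdot(A\nabla Y)=z$ satisfies $\Delta Y=-A^{-1}(z+\nabla A\cdot\nabla Y)$. If its boundary data $\mathbf w$ are supported in $(1,5)$, convexity of $\mathcal D$ gives

$$\|Y\|_{H^2}\le C\big(\|z\|+\|\nabla A\|_\infty\|\nabla Y\|+\|\mathbf w\|_{C^2}\big). \tag{3.2}$$

Both formulas also hold for the scalar problem with fixed $\xi$.

Let $\psi_k$ be the orthonormal Legendre polynomials on $[-\sqrt3,\sqrt3]$, and let $Q\ge1$. We use two invariant subspaces. The first is the space $V$ spanned by

$$\mathbf v=\mathbf v_0=\psi_{Q-1}(\xi_3),\qquad\mathbf v_1=\xi_1\mathbf v,\qquad\mathbf v_2=\xi_2\mathbf v.$$

Orthogonal polynomials of degree $Q+1$ are projected to zero. Hence $V$ is invariant under $P_1$ and $P_2$, and on $V$

$$P_i=\mathbf v_0\mathbf v_i^\top+\mathbf v_i\mathbf v_0^\top\quad(i=1,2),\qquad J:=P_1P_2-P_2P_1=\mathbf v_1\mathbf v_2^\top-\mathbf v_2\mathbf v_1^\top. \tag{3.3}$$

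These $3\times3$ matrices do not depend on $Q$.

The second subspace consists of the polynomials in $\xi_3$. Let $\theta_0,\dots,\theta_Q$ be the zeros of $\psi_{Q+1}$, with Lagrange polynomials $\mathbf l_i(\xi_3)$. Then $P_3\mathbf l_i=\theta_i\mathbf l_i$. Put

$$\mathcal I=\{i:\theta_i\ne0\},\qquad\mathbf 1_*=\sum_{i\in\mathcal I}\mathbf l_i,\qquad\vartheta_Q=|\mathbf 1-\mathbf 1_*|.$$

For odd $Q$ we have $\vartheta_Q=0$. For even $Q$, the number $\vartheta_Q^2$ is the Gauss weight at the origin, so $\vartheta_Q\le CQ^{-1/2}$. In both cases $\mathbf v=\sum_{i\in\mathcal I}\psi_{Q-1}(\theta_i)\mathbf l_i$, by parity.

**Lemma 3.1.** *For $i\in\mathcal I$, the numbers $\prod_{l\ne i}|\theta_i-\theta_l|$, $|\theta_i|$ and $|\psi_{Q-1}(\theta_i)|$ lie between $e^{-CQ}$ and $e^{CQ}$.*

*Proof.* We have $|\psi_k|\le\sqrt{2k+1}$, and the upper bounds are clear. The Christoffel–Darboux formula gives $|\psi_{Q+1}'(\theta_i)\psi_Q(\theta_i)|\ge c$. With Markov's inequality, both factors are therefore at least $cQ^{-5/2}$. The leading coefficient of $\psi_{Q+1}$ is at most $C^Q$, which bounds the product from below. One factor of the product is $2|\theta_i|$, and the others are at most $2\sqrt3$; this bounds $|\theta_i|$. Finally, the three-term recurrence gives $|\psi_{Q-1}(\theta_i)|\ge c|\theta_i\psi_Q(\theta_i)|$. ∎

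## 4 Boundary layers

We use two kinds of layers. The first amplifies data in $V$ exponentially faster than it amplifies data in any realization. The second converts $\mathbf 1$ into $\mathbf v$, and $\mathbf v$ into $\mathbf 1_*$, at a cost $e^{CQ}$. Hence $O(Q)$ amplifying layers pay for both conversions. With a fixed ratio between their scales, they are resolved by meshes with $|\ln h|=O(Q)$.

### 4.1 Insertion of a layer

Let $Z=\mathbb T\times(0,\infty)$ with $\mathbb T=\mathbb R/2\pi\mathbb Z$. We write $\langle\cdot\rangle$ for the mean over $\mathbb T$, $e_t$ for the vertical unit vector, and $\dot H^1_0$ for the functions with zero trace and square integrable gradient. Functions take values in a Euclidean space of dimension $d$.

There is $\kappa_0\in(0,1/4]$ such that, if $|A-I|\le\kappa_0$ and $\phi\in\dot H^1_0(Z)$ solves $\nabla\cdot(A\nabla\phi+R)=0$ with $R\in L^2\cap L^r$, then

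$$\|\nabla\phi\|_{L^r}\le C\|R\|_{L^r},\qquad r\in\{4/3,2\}. \tag{4.1}$$

For $A=I$ this follows by odd reflection from the boundedness of the Riesz transforms. The general case follows by a Neumann series, as in [11]. On $\mathcal D$ we only use $r=2$.

A *cell with gap $g$* is a smooth symmetric matrix field $B$ on $Z$, supported in $g\le t\le1$, with $|B|\le\kappa_0$. Its matrix-valued corrector $\chi\in\dot H^1_0(Z)$ and its *multiplier* $M$ are defined by

$$\nabla\cdot\Theta=0,\qquad\Theta=(I+B)\nabla\chi+Be_t,\qquad M(s)=I+\partial_t\chi(s,0).$$

The field $\Theta$ decays exponentially, so its flux through every circle $t=\text{const}$ vanishes. Consequently $\langle M\rangle=I$, and $\Theta=\nabla^\perp\Psi$ with a periodic and decaying $\Psi$. By the energy estimate and Poincaré's inequality, $\chi$, $\nabla\chi$ and $\Psi$ are bounded by $Cd$ in $L^2$ on every band $j<t<j+1$.

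Let $\Omega$ be $Z$ or $\mathcal D$. Let $A$ be smooth with $|A-I|\le\kappa_0$ and $A=I$ for $t<\ell$, where $\ell\le1/2$. For $\varepsilon\le\ell/8$ with $1/\varepsilon\in\mathbb N$, write $\phi^\varepsilon=\phi(\cdot/\varepsilon)$ and put

$$A'=A+\zeta(s)B^\varepsilon,\qquad0\le\zeta\le1.$$

Given $p$ vanishing on $\partial\Omega$, define $p'\in p+\dot H^1_0(\Omega)$ by $\nabla\cdot(A'\nabla p')=\nabla\cdot(A\nabla p)$. Let $F$ and $F'$ be the inward normal derivatives of $p$ and $p'$. The intervals $T=2\pi\varepsilon[j,j+1)$ are called *periods*, and $\bar F$ is the function that equals the mean $\bar F_T$ of $F$ on each of them.

**Lemma 4.1.**

*(a) Let $\Omega=Z$, $\zeta=1$ and $r\in\{4/3,2\}$. Let $p$ be harmonic for $t<\ell$, and put $N=\ell^{-1/r}\|\nabla p\|_{L^r(t<\ell)}$. Then, with $C$ depending only on $B$,*

$$\|F'-M^\varepsilon\bar F\|_{L^r}+\|F-\bar F\|_{L^r}\le C(\varepsilon/\ell)^{1/4}N,$$

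$$\varepsilon^{-1/r}\|\nabla p'\|_{L^r(t<\varepsilon)}\le C\|F\|_{L^r}+C(\varepsilon/\ell)^{1/4}N.$$

*(b) Let $\Omega=\mathcal D$, let $A-I$ be supported in $(1,5)\times(0,1)$, and let $-\nabla\cdot(A\nabla p)=z$ with $\|z\|=1$. Then $\|F\|_{H^{1/2}(1,5)}\le C/\ell$.*

*Further, let $\varepsilon\le4^{-4}$, and let $E\subset\Sigma$ be a union of periods with at most $m$ components. Let $\zeta$ be smooth, equal to one on $E$ and zero at distance at least $\varepsilon^{1/4}$ from $E$, with $|\zeta'|\le2\varepsilon^{-1/4}$. Then, with an absolute constant $C$,*

$$\|F'-F-1_E(M^\varepsilon-I)\bar F\|_\partial+\|F-\bar F\|_{L^2(\Sigma)}\le Cd\,(m/g)^{1/2}\ell^{-1}\varepsilon^{1/16}.$$

*Proof.* We use a smoothed two-scale expansion, a standard tool in homogenization [17]. Put $E=\mathbb T$ in case (a) and $r=2$ in case (b). Let

$$\mathcal N=\|\nabla^2p\|_{L^r(t<\ell/2)}+\ell^{-1}\|\nabla p\|_{L^r(t<\ell/2)}.$$

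In (a), odd reflection and interior estimates give $\mathcal N\le C\ell^{1/r-1}N$. In (b), we multiply $p$ by a cut-off in $t$ and apply the $H^2$-estimate for the Laplacian. This gives $\mathcal N\le C/\ell$, and hence the bound on $F$. In both cases, the trace and Poincaré inequalities yield $\|F-\bar F\|_{L^r}\le C\varepsilon^{1-1/r}\mathcal N$.

Let $\omega(t)$ be a cut-off at scale $\ell$, equal to one for $t<\ell/4$ and zero for $t>\ell/2$. Extend $\omega\,\partial_tp$ evenly in $t$ and mollify it at scale $\varepsilon$ to obtain $G_0$. Put $G=\zeta G_0$. In case (b), $G_0$ is only used for $1/2<s<6$. For a period $T$, let $T^*=3T\times(0,\varepsilon)$, where $3T$ is the concentric interval of triple length.

On boxes of side $\varepsilon$, the suprema of $G_0$ and $\nabla G_0$ are controlled by local means of $\omega\,\partial_tp$ and its gradient. Together with Poincaré's inequality and $\partial_sp(s,0)=0$, this gives

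$$\|\nabla p-G_0e_t\|_{L^r(t<\varepsilon)}+\Big(\sum_T\varepsilon^2\sup_{T^*}|G_0-\bar F_T|^r\Big)^{1/r}\le C\varepsilon\mathcal N, \tag{4.2}$$

$$\big\|(|\chi^\varepsilon|+|\Psi^\varepsilon|)(|G_0|+|\nabla G_0|)\big\|_{L^r}\le Cd\,\mathcal N. \tag{4.3}$$

In (b), the embedding $H^1\subset L^{32}$ also gives $|G_0|\le C\varepsilon^{-1/16}\mathcal N$.

Let $\tilde p=p'-p-\varepsilon\chi^\varepsilon G$. Since $\Theta^\varepsilon G+\varepsilon\Psi^\varepsilon\nabla^\perp G$ is divergence free, we have $\nabla\cdot(A'\nabla\tilde p+R)=0$ with

$$R=\zeta B^\varepsilon(\nabla p-G_0e_t)+\zeta(\zeta-1)B^\varepsilon(\nabla\chi)^\varepsilon G_0+\varepsilon A'\chi^\varepsilon\nabla G-\varepsilon\Psi^\varepsilon\nabla^\perp G.$$

The second term is absent in (a). In (b) it is supported in $t<\varepsilon$, above periods of total length at most $Cm\varepsilon^{1/4}$. Its norm is thus at most $Cd(m\varepsilon^{5/4})^{1/2}\varepsilon^{-1/16}\mathcal N$. From (4.1)–(4.3) we obtain $\|\nabla\tilde p\|_{L^r}\le\mathcal E$, where

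$$\mathcal E=C\varepsilon\mathcal N\ \text{ in (a)},\qquad\mathcal E=Cd\,m^{1/2}\varepsilon^{9/16}\mathcal N\ \text{ in (b)}.$$

In (a) it follows that $\|\nabla p'\|_{L^r(t<\varepsilon)}\le C\varepsilon^{1/r}\|F\|_{L^r}+C\varepsilon\mathcal N$, which is the second assertion.

It remains to pass to the boundary. In case (b) we first consider the periods that meet $(0.8,5.2)$. On $T^*$ define

$$\mathcal R_T=\partial_t(p'-p)-1_E|_T\,(\partial_t\chi)^\varepsilon\bar F_T=\partial_t\tilde p+\varepsilon\chi^\varepsilon\partial_tG+(\partial_t\chi)^\varepsilon(G-1_E|_T\,\bar F_T).$$

If $\zeta$ and $1_E$ agree on $3T$, the last term is controlled by (4.2). The other periods have total length at most $Cm\varepsilon^{1/4}$, and there we use the bound on $|G_0|$ in addition. Hence

$$\sum_T\|\mathcal R_T\|^r_{L^r(T^*)}\le(C\mathcal E)^r.$$

After even reflection, $\mathcal R_T$ is harmonic for $|t|<g\varepsilon$. Its trace on $T$ is $F'-F-1_E(M^\varepsilon-I)\bar F$. By the mean value property, this function has $L^r$-norm at most $C(g\varepsilon)^{-1/r}\mathcal E$ on the union of the periods.

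Finally, in (b) the function $p'-p$ is harmonic and equal to $\tilde p$ outside $[1,5]\times[0,1]$. Reflection therefore gives $|F'-F|\le C\mathcal E$ on the rest of $\partial\mathcal D$. Inserting the bounds on $\mathcal N$ completes the proof. ∎

### 4.2 The amplifying cell

Fix $\kappa\in(0,\kappa_0]$; constants may now depend on $\kappa$. A *profile* is a triple of functions $\beta_i$ on $Z$ with $|\sum\xi_i\beta_i|\le\kappa$ for all $\xi\in\Gamma$. It defines the Galerkin cell $\sum\beta_iP_i$, with multiplier $M$, and the scalar cells $\sum\beta_i\xi_i$, with multipliers $M^\xi$.

To compute multipliers we use Green's formula. If $\phi\in\dot H^1_0(Z)$ solves $\Delta\phi=-\nabla\cdot f$ with compactly supported $f$, then

$$\int_{\mathbb T}\partial_t\phi(s,0)\cos js\,ds=-\int_Zf\cdot\nabla(e^{-jt}\cos js)\,dx,\qquad j\ge1. \tag{4.4}$$

**Lemma 4.2.** *There are $\lambda>0$ and $\Lambda>1$ with the following property. For every $k\ge2$ there is a profile with gap $\Lambda^{-k}/2$ and gradient bounded by $C\Lambda^k$ whose multipliers satisfy*

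$$\langle|M_k^\xi|^2\rangle^{1/2}\le Ce^{\lambda k},\qquad|\mathbf v\cdot\mathbf y|\le Ce^{-20\lambda k}\langle|\mathbf v\cdot M_k\mathbf y|\rangle$$

*for all $\xi\in\Gamma$, $Q\ge1$ and $\mathbf y\in\mathcal S^Q$.*

*Proof.* The profile will have $\beta_3=0$. Then $V$ and its orthogonal complement decouple, so it suffices to treat $\mathbf y\in V$ with the matrices (3.3).

*Step 1: a layer that detects the commutator.* Choose $0\ne\varphi\in C_c^\infty(1/2,1)$. A nontrivial differential equation with constant coefficients has no nonzero compactly supported solution, so $\varphi-\varphi''$ and $\varphi'-\varphi''$ are linearly independent. We can therefore choose $\phi_2,\phi_3\in C_c^\infty(1/2,1)$ with

$$\int\phi_2(\varphi-\varphi'')e^{-t}dt=-1,\qquad\int\phi_2(\varphi'-\varphi'')e^{-t}dt=1,\qquad2\int\phi_3e^{-2t}dt=1.$$

For small $\delta>0$ put

$$B=\big(\delta^2(\varphi-\varphi'')(t)\cos s+\delta^{7/2}\phi_3(t)\cos2s\big)P_1+\delta\,\phi_2(t)P_2.$$

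We expand $\Delta\chi=-\nabla\cdot(Be_t+B\nabla\chi)$ in a Neumann series. It converges in the energy norm and its terms are harmonic for $t<1/2$, so their normal derivatives converge uniformly. The terms of order lower than $\delta^4$ are as follows.

- The terms $\delta^jP_2^j$ depend only on $t$ and have derivative $(-\phi_2)^j$. They do not contribute to $M$.
- The term $\delta^2P_1$ has corrector $\varphi'(t)\cos s$, which does not contribute either.
- For $\delta^3P_1P_2$, formula (4.4) applies with $f=-(\varphi-\varphi'')\phi_2\cos s\,e_t$. The contribution is $\cos s$.
- For $\delta^3P_2P_1$ we have $f=\phi_2\nabla(\varphi'\cos s)$. The contribution is $-\cos s$.
- For $\delta^{7/2}P_1$ we have $f=\phi_3\cos2s\,e_t$. The contribution is $\cos2s$.

Hence, uniformly in $s$ and $\xi$,

$$M=I+\delta^3J\cos s+\delta^{7/2}P_1\cos2s+O(\delta^4),\qquad M^\xi=1+O(\delta^{7/2}). \tag{4.5}$$

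*Step 2: growth in one layer.* Let $\tau=\delta^3$, $W=\operatorname{diag}(\delta^{1/2},1,1)$ and $|\mathbf y|_*=|W\mathbf y|$. By (3.3) and (4.5), $WMW^{-1}=I+\tau X$, where $\langle X\rangle=0$ and

$$X=X_0+O(\delta^{1/2}),\qquad X_0=J\cos s+\mathbf v_1\mathbf v_0^\top\cos2s.$$

For a unit vector $\mathbf y=(y_0,y_1,y_2)$ we have $\langle|X_0\mathbf y|^2\rangle=1/2$ and $\langle(\mathbf y\cdot X_0\mathbf y)^2\rangle=y_0^2y_1^2/2\le1/8$. Moreover,

$$\langle|\mathbf y+\tau X\mathbf y|\rangle=1+\frac{\tau^2}2\big\langle|X\mathbf y|^2-(\mathbf y\cdot X\mathbf y)^2\big\rangle+O(\tau^3).$$

As $\delta\to0$ we obtain, for all $\mathbf y\in V$,

$$\begin{aligned}\langle|M\mathbf y|_*\rangle&\ge\big(1+(\tfrac3{16}-o(1))\tau^2\big)|\mathbf y|_*,\\ \langle|M\mathbf y|_*^2\rangle^{1/2}&\le\big(1+(\tfrac14+o(1))\tau^2\big)|\mathbf y|_*,\\ \langle|M^\xi|^2\rangle^{1/2}&=1+o(\tau^2).\end{aligned} \tag{4.6}$$

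Up to scaling, three Fourier coefficients of $M$ are $I$, $J+O(\delta)$ and $P_1+O(\delta^{1/2})$. Since $\mathbf v_0^\top P_1=\mathbf v_1^\top$ and $\mathbf v_0^\top P_1J=\mathbf v_2^\top$, for small $\delta$ we have

$$\mathbf v\cdot M(s)M(s')\mathbf y=0\ \text{ for all }s,s'\quad\Longrightarrow\quad\mathbf y=0. \tag{4.7}$$

We now fix a sufficiently small $\delta$.

*Step 3: iteration.* For a large integer $\Lambda$, let $B_k(x)=\sum_{j=1}^kB(\Lambda^jx)$, with corrector $\chi_k$ and multiplier $M_k$. The summands have disjoint supports. Put $p_k=(tI+\chi_k)\mathbf y$ and $F_k=M_k\mathbf y$.

Lemma 4.1(a) applies to $p_k$ with $\ell=\Lambda^{-k}/2$ and $\varepsilon=\Lambda^{-k-1}$, and $p_k'=p_{k+1}$. Let $N_k$ be the corresponding quantity $N$. Jensen's inequality gives $\|M^\varepsilon\bar F_k\|_{L^r}\ge\|\bar F_k\|_{L^r}$, so

$$\|F_{k+1}\|_{L^r}\ge\|F_k\|_{L^r}-C\Lambda^{-1/4}N_k,\qquad N_{k+1}\le C\|F_k\|_{L^r}+C\Lambda^{-1/4}N_k.$$

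Since $N_0=\|F_0\|_{L^r}$, induction gives $N_k\le C_1\|F_k\|_{L^r}$ for all large $\Lambda$, with $C_1$ independent of $k$ and $\Lambda$.

For a seminorm $q$ put $q^+(\mathbf y)=\langle q(M\mathbf y)^r\rangle^{1/r}$. As $\bar F_k$ is constant on periods, we obtain

$$\Big|\,\|q(F_{k+1})\|_{L^r}-\|q^+(F_k)\|_{L^r}\Big|\le C_q\Lambda^{-1/4}\|F_k\|_{L^r}. \tag{4.8}$$

The same holds for the scalar cells, uniformly in $\xi$. With $\lambda=\tau^2/200$ and $\Lambda$ large, (4.6) and (4.8) give the first assertion. With $q=|\cdot|_*$ they also give

$$\|F_k\|_{L^{4/3}}\ge c\,e^{0.18\tau^2k}|\mathbf y|,\qquad\|F_k\|_{L^2}\le Ce^{0.26\tau^2k}|\mathbf y|.$$

For $q(\mathbf y)=|\mathbf v\cdot\mathbf y|$, the seminorm $q^{++}$ is a norm by (4.7). Two applications of (4.8) therefore show that $\|\mathbf v\cdot F_k\|_{L^{4/3}}\ge c\|F_{k-2}\|_{L^{4/3}}$ for large $\Lambda$. By Hölder's inequality,

$$\|\mathbf v\cdot F_k\|_{L^1}\ge\frac{\|\mathbf v\cdot F_k\|_{L^{4/3}}^2}{\|\mathbf v\cdot F_k\|_{L^2}}\ge c\,e^{0.1\tau^2k}|\mathbf y|=c\,e^{20\lambda k}|\mathbf y|.\qquad∎$$

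### 4.3 The converting cell

**Lemma 4.3.** *For every $n\ge1$ there are $\sigma\in[e^{-Cn},e^{-6n}]$, $K\in[1,e^{Cn}]$ and a profile with gap $\sigma$ and gradient bounded by $C\sigma^{-2}$ such that $\langle|M^\xi-1|^2\rangle^{1/2}\le C\sigma^{1/2}$ and*

$$|\mathbf v\cdot\mathbf y|\le K\langle|\mathbf 1\cdot M\mathbf y|\rangle,\qquad|\mathbf 1_*\cdot\mathbf y|\le K\langle|\mathbf v\cdot M\mathbf y|\rangle$$

*for all $1\le Q\le n$ and $\mathbf y\in\mathcal S^Q$.*

*Proof.* Let $\beta_1=\beta_2=0$ and $\beta_3=\frac\kappa2\omega(t)\cos s$. Here $0\le\omega\le1$ is smooth, supported in $[\sigma,2\sigma]$, and equal to one there outside a set of measure $\sigma^2$, with $|\omega'|\le C\sigma^{-2}$.

Consider the scalar coefficient $\mathsf a=1+\nu\omega\cos s$ with $\nu=\kappa\xi_3/2$. The function $\chi_0=e^{-t}\int_0^t(1/\mathsf a-1)\,dt'$ satisfies

$$e_t+\nabla\chi_0-e_t/\mathsf a=O(\sigma e^{-t}).$$

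The field $\mathsf a\,(e_t/\mathsf a)$ is divergence free, so the energy estimate gives

$$\|e_t+\nabla\chi-e_t/\mathsf a\|_{L^2(Z)}\le C\sigma.$$

For $t<\sigma$ we have $\mathsf a=1$, and the mean value property yields the bound on $M^\xi-1$.

Next we apply (4.4) with $f=(\mathsf a-1)(e_t+\nabla\chi)$ and use the Fourier series of $(1+\nu\cos s)^{-1}$. For $j\ge1$ this gives

$$\langle M^\xi\cos js\rangle=-\frac{j\sigma\varrho^j}{\sqrt{1-\nu^2}}+O(j^2\sigma^{3/2}),\qquad\varrho=\frac{-\nu}{1+\sqrt{1-\nu^2}}.$$

For $\nu=0$ the left-hand side is exactly zero.

Let $M^i$, $\nu_i$ and $\varrho_i$ belong to $\xi_3=\theta_i$. For real numbers $c_i$ and $1\le j\le Q+1$ we obtain

$$\Big|\sum_{i\in\mathcal I}\frac{c_i\varrho_i^j}{\sqrt{1-\nu_i^2}}\Big|\le\sigma^{-1}\Big\langle\Big|\sum_{i=0}^Qc_iM^i\Big|\Big\rangle+Cn^2\sigma^{1/2}\max_{i\in\mathcal I}|c_i|.$$

We combine these inequalities using the coefficients of the polynomial $\varrho\prod_{l\in\mathcal I\setminus\{i\}}(\varrho-\varrho_l)$. The moduli of the coefficients sum to at most $2^Q$. The value of the polynomial at $\varrho_i$ has modulus at least $e^{-Cn}$, by Lemma 3.1 and $|d\varrho/d\nu|\ge1/2$. For $\sigma=e^{-C'n}$ with a large $C'$, the last term can be absorbed, and

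$$\max_{i\in\mathcal I}|c_i|\le e^{Cn}\Big\langle\Big|\sum_{i=0}^Qc_iM^i\Big|\Big\rangle. \tag{4.9}$$

The Galerkin cell decouples along the eigenvectors of $P_3$, so $\mathbf l_i\cdot M\mathbf y=M^i\,\mathbf l_i\cdot\mathbf y$. Apply (4.9) first with $c_i=\mathbf l_i\cdot\mathbf y$ and then with $c_i=\psi_{Q-1}(\theta_i)\,\mathbf l_i\cdot\mathbf y$. Lemma 3.1 gives the two assertions. ∎

### 4.4 Combination of the layers

The amplifying cell also has a small effect on the realizations. We make this effect negligible by placing the cell above a small fraction of $\Sigma$.

**Proposition 4.4.** *There are $L\ge1$ and $n_0$, depending only on $\kappa$, with the following property. Let $n\ge n_0$, and let $a$ satisfy $|a-1|\le\kappa_0$ and have modes in $C_c^\infty((1,5)\times(e^{-n},1))$. Then there is a coefficient $a'$ such that $a'-a$ has modes in $C_c^\infty((1,5)\times(e^{-Ln},e^{-n}))$, with $|a'-a|\le\kappa$ and $|\nabla(a'-a)|\le e^{Ln}$, and:*

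*(i) $\|S_{a'}(\xi)-S_a(\xi)\|_{L^2(\partial\mathcal D)\to L^2(\mathcal D)}\le e^{-n}$ for all $\xi\in\Gamma$.*

*(ii) For each $1\le Q\le n$ there is $w\in C_c^\infty(1,5)$ with $|w|\le e^{-n}$, $\|w\|_{C^2}\le e^{Ln}$ and*

$$\|S_{a'}^Q((b+w)\mathbf 1)\|\le C(\vartheta_Q+e^{-n}),$$

*where $C$ depends only on $b$.*

*Proof.* We insert three layers as in Lemma 4.1(b), at dyadic scales $\varepsilon_1>\varepsilon_2>\varepsilon_3$. The first and third use the cell of Lemma 4.3 on all of $\Sigma$. The second uses the cell of Lemma 4.2 with $k$ layers on a set $E$.

To define $E$, divide $\Sigma$ into $m$ equal intervals and keep the initial fraction $\mu$ of each. Here $m$ and $\mu$ are powers of two, with $e^{-8\lambda k}\le\mu\le2e^{-8\lambda k}$. After the $i$-th insertion the coefficient equals one for $t<\ell_i$, where

$$\ell_0=e^{-n},\qquad\ell_1=\sigma\varepsilon_1,\qquad\ell_2=\Lambda^{-k}\varepsilon_2/2,\qquad\ell_3=\sigma\varepsilon_3.$$

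Let $\eta_i$ be the error bound of Lemma 4.1(b) for the $i$-th insertion, with $d=(n+1)^3$. We choose $\varepsilon_1,k,m,\varepsilon_2,\varepsilon_3$, in this order, so that the five numbers

$$K\eta_1,\qquad K^2e^{-\lambda k}/\ell_1,\qquad K\mu^{-1}m^{-1/2}/\ell_1,\qquad K\eta_2/\mu,\qquad K^2\eta_3 \tag{4.10}$$

are at most $e^{-3n}$. We also require $\varepsilon_i\le\ell_{i-1}/8$, $\varepsilon_1\le e^{-4n}$ and $\varepsilon_2\le\mu/(4m)$. The last condition makes $E$ a union of periods.

Each condition involves only parameters chosen earlier, and each can be met with $k$, $\ln m$ and $|\ln\varepsilon_i|$ of order $n$. This gives the support and gradient bounds. Below, $F_0,\dots,F_3$ are the normal derivatives of the successive adjoint solutions for a right-hand side with $\|z\|=1$.

*(i)* Fix $\xi$. Lemma 4.1(b) and the embedding $H^{1/2}\subset L^4$ give $\|F_0\|_{L^2(\Sigma)}\le Ce^n$ and $\|F_1\|_{L^2(E)}\le C\mu^{1/4}/\ell_1$. By Lemmas 4.1–4.3,

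$$\begin{aligned}\|F_1-F_0\|_\partial&\le C\sigma^{1/2}e^n+\eta_1,\\ \|F_2-F_1\|_\partial&\le Ce^{\lambda k}\mu^{1/4}/\ell_1+\eta_2,\\ \|F_3-F_2\|_\partial&\le C\sigma^{1/2}\|F_2\|_{L^2(\Sigma)}+\eta_3.\end{aligned}$$

The first two right-hand sides are at most $Ce^{-2n}$. Hence $\|F_2\|_{L^2(\Sigma)}\le Ce^n$, and the third is at most $Ce^{-2n}$ as well. Assertion (i) follows from (3.1).

*(ii)* We now consider the Galerkin system and write $\|\cdot\|_1$ for the norm of $L^1(\Sigma)$. Applying Lemmas 4.2 and 4.3 on each period, together with Lemma 4.1(b), we obtain

$$\begin{aligned}\|\mathbf 1_*\cdot F_0\|_1&\le K\|\mathbf v\cdot F_1\|_1+CK\eta_1,\\ \|\mathbf v\cdot F_1\|_{L^1(E)}&\le Ce^{-20\lambda k}\|\mathbf v\cdot F_2\|_1+C\eta_2,\\ \|\mathbf v\cdot F_2\|_1&\le K\|\mathbf 1\cdot F_3\|_1+CK\eta_3.\end{aligned}$$

The function $F_1$ differs in $L^2(\Sigma)$ by at most $Cm^{-1/2}/\ell_1$ from its means on the $m$ subintervals. Therefore

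$$\|\mathbf v\cdot F_1\|_1\le\mu^{-1}\|\mathbf v\cdot F_1\|_{L^1(E)}+C\mu^{-1}m^{-1/2}/\ell_1.$$

We combine these four inequalities with (4.10) and (3.1). By homogeneity, for every $z\in L^2(\mathcal D;\mathcal S^Q)$,

$$|(z,S_a^Q(b\mathbf 1_*))|\le\|\mathbf 1_*\cdot F_0\|_1\le Ce^{-3n}\big(\|\mathbf 1\cdot F_3\|_1+\|z\|\big).$$

The Hahn–Banach theorem in $L^1(\Sigma)\times L^2(\mathcal D;\mathcal S^Q)$ and (3.1) now give $w_0\in L^\infty(\Sigma)$ with

$$\|w_0\|_\infty+\|S_a^Q(b\mathbf 1_*)+S_{a'}^Q(w_0\mathbf 1)\|\le Ce^{-3n}.$$

Let $w$ be the mollification of $w_0$ at scale $\ell_3^2e^{-2n}$. Since $\|F_3\|_{H^{1/2}(1,5)}\le C\|z\|/\ell_3$, this changes the state by at most $e^{-n}$. The bounds on $w$ hold after enlarging $L$.

Finally, $Y=S_a^Q(b\mathbf 1)$ is harmonic for $t<e^{-n}$ and has smooth boundary values. Hence $|\nabla Y|\le Ce^n$ on the support of $a'-a$, and the energy estimate gives

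$$\|S_{a'}^Q(b\mathbf 1)-Y\|\le C\varepsilon_1^{1/2}e^n\le Ce^{-n}.$$

Thus $S^Q_{a'}((b+w)\mathbf 1)=S_a^Q(b(\mathbf 1-\mathbf 1_*))+O(e^{-n})$. The first term on the right has norm at most $C\vartheta_Q$, again by the energy estimate. ∎

## 5 Error estimates

We begin with a general upper bound. In this section, solution operators are measured in the $L^2$ operator norm.

**Lemma 5.1.** *Let $a$ be admissible. Let $\tilde a$ have modes in $C_c^\infty(\mathcal D)$ and satisfy $|\nabla\tilde a|\le C_a$, where $C_a\ge1$. Suppose that*

$$\|S_a-S_{\tilde a}\|\le\eta,\qquad\|(S_h^{\mathcal S}-S_a)w_h\|\le\eta\|w_h\|_\partial\quad\forall w_h\in U_h.$$

*Then $\operatorname{err}(h,\mathcal S)\le C(\eta+C_ah^{1/2})$, with $C$ independent of $\tilde a$, $h$ and $\mathcal S$.*

*Proof.* Comparison with the zero control shows that the exact and discrete solutions are bounded, so we may assume $\eta\le1$. Let $\tilde u$ and $\tilde u_h$ minimize the reduced objective $\tilde j$ for $\tilde a$ over $U^{\rm ad}$ and $U_h^{\rm ad}$, respectively. For two strongly convex objectives on the same convex set, the distance of the minimizers is controlled by the difference of the gradients. Hence

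$$\|u-\tilde u\|_\partial+\|u_h-\tilde u_h\|_\partial\le C(\eta+h^2).$$

On a convex polygon, the normal derivative maps $H^2\cap H^1_0$ boundedly into $H^{1/2}(\partial\mathcal D)$ [5, Lemma A.2]. By (3.2) and the projection formula for the optimal control, $\tilde u$ and $\tilde j'(\tilde u)$ are bounded by $CC_a$ in $H^{1/2}(\partial\mathcal D)$.

As in [7], we use the quasi-interpolant $\pi_hw=\sum_i\phi_i\,(w,\phi_i)/(1,\phi_i)$ of [4], where the $\phi_i$ form the nodal basis of $U_h$. It maps $U^{\rm ad}$ into $U_h^{\rm ad}$. Its kernel is symmetric, nonnegative, of mass one, bounded by $C/h$, and supported within distance $2h$ of the diagonal. Consequently

$$\|w-\pi_hw\|_\partial^2\le Ch\|w\|_{H^{1/2}}^2,\qquad|(w',w-\pi_hw)|\le Ch\|w'\|_{H^{1/2}}\|w\|_{H^{1/2}}.$$

It follows that

$$\tfrac\alpha2\|\tilde u-\tilde u_h\|_\partial^2\le\tilde j(\pi_h\tilde u)-\tilde j(\tilde u)\le CC_a^2h.$$

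This bounds the control error. The state error is at most $C(\|u-u_h\|_\partial+\eta+h^2)$. ∎

We now repeat Proposition 4.4 on a sequence of scales. Fix an integer $L'\ge4L/\kappa$, choose $n_1\ge n_0$ with $2e^{-n_1}\le\kappa$, and put $n_{j+1}=L'n_j$. Starting from $a^0=1$, let $a^j$ be obtained from $a^{j-1}$ with $n=n_j$. The layers have disjoint supports and accumulate only at $t=0$. Let

$$a=\lim_{j\to\infty}a^j,\qquad\mathcal H=\bigcup_{j\ge1}\big[e^{-n_{j+1}/2},\,e^{-Ln_j/\kappa}\big].$$

**Theorem 5.2.** *Let $0<\kappa\le\kappa_0$. The coefficient $a$ satisfies Assumption 2.1 and is admissible, with*

$$|a-1|\le\kappa,\qquad\sup_{\xi\in\Gamma}\|S_a(\xi)-S_1\|\le\kappa,$$

*where $S_1$ is the solution operator of the Laplacian. Under Assumption 2.2 the exact control and state are nonzero, and there are $c_1,c_2,C>0$ such that the following holds.*

*(a) For all sufficiently small $h$ and all $1\le Q\le c_1|\ln h|$, the discrete solution with $\mathcal S=\mathcal S^Q$ satisfies*

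$$\|u_h\|_\partial+\|y_h\|\le C(h^{c_1}+\vartheta_Q).$$

*Here $\vartheta_Q=0$ for odd $Q$, and $\vartheta_Q\le CQ^{-1/2}$ for even $Q$.*

*(b) For $h\in\mathcal H$ and all $Q\ge0$,*

$$\operatorname{err}(h,\mathcal S^Q)\le C\big(h^{1/2-\kappa}+h^{-1/2}\kappa^{Q+1}\big).$$

*(c) For $h\in\mathcal H$ and all $Q\ge0$,*

$$\operatorname{err}(h,\widehat{\mathcal S}^Q)\le C\big(h^{1/2-\kappa}+e^{-c_2Q}\big).$$

*Proof.* By Proposition 4.4(i), the operators $S_{a^j}(\xi)$ converge in norm. For data in $H^{1/2}(\partial\mathcal D)$, the weak solutions converge in $H^1$ to the weak solution for $a$, because $a^j\to a$ boundedly and pointwise. Hence $a$ is admissible, and

$$\|S_a(\xi)-S_{a^j}(\xi)\|\le2e^{-n_{j+1}},\qquad j\ge0. \tag{5.1}$$

Lemma 2.3 shows that $u$ and $y$ are nonzero. Note also that $|\nabla a^j|\le e^{Ln_j}$, and that $a=a^j$ for $t\ge e^{-n_{j+1}}$.

*(a)* Put $c_1=1/(3LL')$ and choose $j$ with $3Ln_j\le|\ln h|<3Ln_{j+1}$. Then $Q\le n_j$ and $e^{-n_j}\le h^{c_1}$. Take $w$ from Proposition 4.4(ii), and let $Y=S^Q_{a^j}((b+w)\mathbf 1)$. By (3.2), $\|Y\|_{H^2}\le Ce^{2Ln_j}$.

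The nodal interpolant $w_h=I_hw$ is feasible for small $h$. We compare $S_h^{\mathcal S}(w_h+\Pi_hb)$ with $I_hY$, corrected at the boundary nodes by $\Pi_hb-I_hb$. The correction is $O(h^{3/2})$ in $H^1$, so the energy estimate gives

$$\begin{aligned}\|S_h^{\mathcal S}(w_h+\Pi_hb)-Y\|&\le C\big(h\|Y\|_{H^2}+h^{3/2}+\|(A-A^j)\nabla Y\|\big)\\&\le Ce^{2Ln_j}\big(h+e^{-n_{j+1}/2}\big)\le Ce^{-n_j}.\end{aligned}$$

Here $A$ and $A^j$ are the Galerkin matrices of $a$ and $a^j$, and we used $\|\nabla Y\|_{L^2(t<\ell)}\le C\ell^{1/2}\|Y\|_{H^2}$. The discrete objective at $w_h$ is therefore at most $C(\vartheta_Q+h^{c_1})^2$. The same bound holds at the minimizer, which proves (a).

*(b)* Let $h$ lie in the $j$-th interval of $\mathcal H$, so that $|\nabla a^j|\le h^{-\kappa}$ and $e^{-n_{j+1}}\le h^2$. Let $S_{a,h}(\xi)$ be the finite element solution operator for fixed $\xi$.

For $w_h\in U_h$, the inverse inequality bounds the $H^1$-norms of the exact and discrete solutions by $Ch^{-1/2}\|w_h\|_\partial$. The Aubin–Nitsche argument and (3.2) then give

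$$\|(S_{a^j}-S_{a^j,h})(\xi)w_h\|\le Ch^{1/2-\kappa}\|w_h\|_\partial.$$

The mean of $|a-a^j|$ over any element is at most $Ch$. Replacing $a^j$ by $a$ thus changes the discrete solution by at most $Ch^{1/2}\|w_h\|_\partial$. With (5.1) we obtain

$$\|(S_a-S_{a,h})(\xi)w_h\|\le Ch^{1/2-\kappa}\|w_h\|_\partial. \tag{5.2}$$

Truncating the Neumann series of $S_{a,h}(\xi)w_h$ in $a-1$ gives a polynomial of total degree $Q$ with boundary values $w_h$. Its $H^1$-error is at most $C\kappa^{Q+1}h^{-1/2}\|w_h\|_\partial$. By Céa's lemma, the same bound holds for $(S_h^{\mathcal S}-S_{a,h})w_h$. Lemma 5.1 with $\tilde a=a^j$ proves (b).

*(c)* Since $a$ is affine, tensor Gauss quadrature with $Q+1$ points in each direction integrates the bilinear form exactly. Hence $S_h^{\mathcal S}w_h$ is the interpolant of $S_{a,h}(\xi)w_h$ at the Gauss points; cf. [2]. This interpolation has norm one from $C(\Gamma;L^2(\mathcal D))$ to $L^2(\Gamma;L^2(\mathcal D))$. By (5.2),

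$$\|(S_h^{\mathcal S}-S_a)w_h\|\le\big(Ch^{1/2-\kappa}+2\epsilon_Q\big)\|w_h\|_\partial,$$

where $\epsilon_Q$ is the error of best uniform approximation of $S_a(\xi)$ by operator-valued polynomials of degree $Q$.

Consider the Neumann series of the adjoint solution for $a^i$. Its $k$-th term has $H^1$-norm at most $C\kappa^k\|z\|$. For $k\ge1$ this term is harmonic within distance $e^{-Ln_i}$ of $\partial\mathcal D$, so its normal derivative is at most $Ce^{Ln_i}\kappa^k\|z\|$. By (3.1) and (5.1),

$$\epsilon_Q\le C\big(e^{-n_{i+1}}+e^{Ln_i}\kappa^Q\big)\qquad\text{for every }i\ge1.$$

For large $Q$, choose $i$ with $Ln_i\le Q<Ln_{i+1}$. Then $\epsilon_Q\le C(e^{-Q/L}+(e/4)^Q)$, and Lemma 5.1 completes the proof. ∎

**Corollary 5.3.** *Consider total degree spaces under Assumption 2.2.*

*(a) For the coefficient $a$, let $h\to0$ in $\mathcal H$. The method converges if $Q\ge|\ln h|$. If $1\le Q\le c_1|\ln h|$, and $Q$ is odd or tends to infinity, then the error tends to $\|u\|_\partial+\|y\|>0$.*

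*(b) Suppose that, for the coefficient $a$,*

$$\operatorname{err}(h,\mathcal S^Q)\le\phi(h)+\Phi(h)\varrho^Q\qquad\text{for all }h\in\mathcal H\text{ and all }Q,$$

*where $0<\varrho<1$ and $\phi(h)\to0$ as $h\to0$. Then $\Phi(h)\ge c\,h^{-c_1|\ln\varrho|}$ for small $h\in\mathcal H$.*

*(c) There is $c>0$ such that, for every large $C_a$, some coefficient in $C^\infty(\overline{\mathcal D}\times\Gamma)$ satisfying Assumption 2.1 with $|a-1|\le\kappa$ and $|\nabla a|\le C_a$ has*

$$\operatorname{err}(h,\mathcal S^Q)\ge c\qquad\text{for all small }h\text{ and all odd }Q\le c\ln\min\{C_a,1/h\}.$$

*Proof.* Part (a) follows from Theorem 5.2, since $\kappa\le1/4$. For (b), take the largest odd $Q\le c_1|\ln h|$.

For (c), use $a^i$ with the largest $i$ such that $e^{Ln_i}\le C_a$. By (5.1), the corresponding exact solutions converge to $(y,u)$ as $i\to\infty$. The proof of Theorem 5.2(a) applies with $j$ replaced by $\min\{i,j\}$, and $n_{\min\{i,j\}}\ge c_1\ln\min\{C_a,1/h\}$. ∎

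**Remark 5.4.**

a) For fixed degrees, the failure also occurs with a coefficient that is continuous on $\overline{\mathcal D}$. Apply Proposition 4.4 with amplitudes $\kappa_j\to0$ and nondecreasing constants $L_j$, taking $n_{j+1}\ge\max\{6L_jn_j,\,n_0(\kappa_{j+1})\}$. The proof of Theorem 5.2(a), with $3L_jn_j\le|\ln h|<3L_{j+1}n_{j+1}$, shows that $(y_h,u_h)\to(0,0)$ as $h\to0$ for every fixed odd $Q$.

b) The choice $Q=0$ discretizes the problem with coefficient one, whose solution is within $C\kappa$ of $(y,u)$, with $C$ independent of $\kappa$. For small $\kappa$, ignoring the randomness is therefore more accurate on fine meshes than any fixed odd degree.

## 6 Concluding remarks

Uniform ellipticity, small variance and uniform $L^2$-stability of all realizations do not allow the mesh size and the total degree to be chosen independently in Dirichlet boundary control. The Galerkin system can create controls that cost almost nothing and cancel a boundary disturbance of order one. In our example, along $\mathcal H$, a total degree of order $|\ln h|$ is necessary and sufficient to prevent this, and tensor product spaces avoid it altogether.

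The lower bound holds for all small mesh sizes, but the upper bounds are proved only on $\mathcal H$, where each group of layers is either resolved or far below the mesh scale. We have not determined the best constant in the degree condition, nor whether $1/2$ is the best exponent in the factor $h^{-1/2}$. The construction uses three random variables, and we leave open whether two suffice.
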